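# The Exact Rate of Decentralized Implicit Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivities of a constraint-coupled optimization problem can be computed over a network by having each node repeatedly solve the coupling equations within $\omega$ hops of itself. Fuentes Valenzuela, Brown and Pavone bounded the contraction factor of this scheme for strictly convex problems with strict complementarity. We determine its exact worst-case value, under weaker hypotheses. First, we extend the framework to problems without strict complementarity, convexity, or second order conditions on the individual subproblems. Second, we show that one iteration multiplies the maximum error by at most
$$\alpha=\sqrt m\;\frac{\kappa-1}{2\sqrt\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\omega},$$
where $\kappa$ is the condition number of the coupling system and $m$ bounds the number of unknowns on the boundary of a neighborhood. This constant is best possible, and when $\alpha<1$ no rule using the same local data guarantees a better local estimate. Finally, we construct problems of bounded degree on which every iteration multiplies the error by at least $\alpha/10$. These yield the asymptotically exact overlap needed for convergence, which is logarithmic in the number of unknowns.

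## I. Introduction

Derivatives of the solution of an optimization problem drive bilevel programming, learning with optimization layers, and the computation of marginal emissions rates. When the problem consists of subproblems joined by sparse constraints, it is natural to compute these derivatives on the network that holds the data.

Fuentes Valenzuela, Brown and Pavone [1] gave such a method. Each subproblem is differentiated separately, and the results are reconciled through a linear coupling system. Their Theorem 1 validates this decomposition under strict complementarity and a second order condition on every subproblem. Their Theorem 2 concerns an iteration that solves the coupling system on overlapping neighborhoods of radius $\omega$. For strictly convex problems, it bounds the $\infty$-norm contraction factor by
$$\max_k\ \frac{R_k\bar\sigma_k}{\underline\sigma_k^2}\left(\frac{\bar\sigma_k^2-\underline\sigma_k^2}{\bar\sigma_k^2+\underline\sigma_k^2}\right)^{\lceil \omega/(2B_k)-1\rceil_+}. \tag{1}$$
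Here $\bar\sigma_k,\underline\sigma_k$ and $B_k$ are the extreme singular values and the bandwidth of the $k$th local matrix, and $R_k$ is the sum of the absolute couplings that leave its neighborhood.

The authors observe that (1) is far from the convergence seen in their experiments. Moreover, $R_k$ can grow exponentially with $\omega$, so (1) does not tell whether an overlap independent of the network size is enough. This paper finds the correct worst-case rate and shows that such an overlap is not enough in general.

### A. Related Work

*a) Differentiable optimization.* The framework of [1] rests on Fiacco's sensitivity theorem [2]. A parallel reverse-mode version appears in [3]. Without strict complementarity, directional derivatives are given by a quadratic program, following Robinson [4] and Jittorntrum [5]. To dispense with local second order conditions we penalize the KKT residual, an idea from the exact augmented Lagrangians of Di Pillo and Grippo [6].

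*b) Overlapping decomposition.* The iteration in [1] is a restricted additive Schwarz method [7]. Such methods converge for M-matrices, but not for all positive definite matrices [8]. For positive definite graph-structured systems, Shin, Zavala and Anitescu [9] obtained a factor that decays in $\omega$ with base $(\kappa-1)/(\kappa+1)$. Their extension to constrained convex quadratic programs [10] has a base of the form in (1), and it requires every subdomain problem to be regular for all boundary data. A related divide-and-conquer method is analyzed in [11]. We know of no matching lower bound for these rates.

*c) Locality.* Demko, Moss and Smith [12] proved that inverses of banded positive definite matrices decay with base $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Brown et al. [13] obtained that base for sensitivities in multi-agent optimization. See [14] for nonlinear programs and [15] for energy estimates on finite element layers. For linear coupling systems, inserting [12] into the argument of [9] already gives our base, with a prefactor of order $\kappa$ in place of $\sqrt\kappa$. We therefore do not claim the base alone as new. Our proof combines exponential weights, in the tradition of Agmon and Combes–Thomas, with the argument behind Wielandt's inequality [16].

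### B. Statement of Contributions and Organization

Section II removes strict complementarity and the local second order conditions from the framework (Theorem 1). Section III proves the main convergence result (Theorem 2). Section IV shows that its constant is optimal for one iteration, and optimal among all local rules (Theorem 3). It also shows that the long-run rate is sharp within a factor of 10 (Theorem 4) and determines the overlap threshold. Section V specializes to dynamic problems, and Section VI concludes. The proofs of the theorems are in the Appendix.

### C. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $y_V$ for a subvector, and $e_c$ for a coordinate vector. For $\kappa\ge1$ and an integer $\omega\ge 0$, set
$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \beta_\omega(\kappa)=\frac{\kappa-1}{2\sqrt\kappa}\,q^\omega .$$
The function $\beta_\omega$ is nondecreasing in $\kappa$. For $\kappa>1$ we also use
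$$\chi=\frac{\kappa+1}{\kappa-1}=\frac{q+q^{-1}}2,\qquad\text{so that}\qquad \beta_0(\kappa)=(\chi^2-1)^{-1/2}.$$

## II. Decentralized Differentiation Under Global Regularity

### A. Problem Statement

**Problem 1 (Separable constraint-coupled problem).** Minimize $\sum_{i=1}^N f_i^0(x_i,\theta)$ subject to finitely many scalar constraints $g_c(x,\theta)=0$ or $g_c(x,\theta)\le0$, where $g_c(x,\theta)=\sum_i g_{ci}(x_i,\theta)$.

Each constraint is either *local* to one subproblem or a *coupling* constraint. As in [1], the bipartite graph $\mathcal G_b$ joins each coupling constraint to the subproblems it involves. The *site* of a coupling constraint is its own node. The site of a local constraint or a primal variable is the node of its subproblem. A multiplier has the site of its constraint.

**Assumption 1 (Smooth KKT point).** The pair $(x^\star,\lambda^\star)$ satisfies the KKT conditions at $\theta^0$, and all functions are twice continuously differentiable near $(x^\star,\theta^0)$.

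Let $E$ consist of the equalities and the inequalities with positive multiplier. Let $W$ consist of the binding inequalities with zero multiplier. Strict complementarity means $W=\emptyset$. Write $A$ for the Jacobian in $x$ of the constraints in $E\cup W$, and $A_E$ for its rows in $E$. Let $Q=\operatorname{diag}(Q_1,\dots,Q_N)$ be the Hessian in $x$ of the Lagrangian $\mathcal L$.

**Assumption 2 (Independent binding constraints).** $A$ has full row rank.

**Assumption 3 (Global strong second order condition).** $Q$ is positive definite on $\ker A_E$.

We use the following classical result [4], [5], which is also stated as Lemma 4.3 of [14]. Under Assumptions 1–3, the KKT point extends to a continuous branch of local solutions and multipliers for $\theta$ near $\theta^0$. This branch has a one-sided derivative in every direction $\dot\theta$. Multipliers of slack constraints have derivative zero. The derivatives $\xi$ of $x^\star$ and $\eta$ of the other multipliers are the unique solution of
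$$\begin{aligned}
Q\xi+A^\top\eta&=h^x,\\
(h^\lambda-A\xi)_c&=0 &&(c\in E),\\
\min\{\eta_c,\,(h^\lambda-A\xi)_c\}&=0 &&(c\in W),
\end{aligned}\tag{2}$$
where $h^x=-\nabla^2_{x\theta}\mathcal L\,\dot\theta$ and $h^\lambda_c=-\partial_\theta g_c\,\dot\theta$. If $W=\emptyset$, the coordinate directions give the columns of the Jacobian.

### B. Differentiation Framework

A *coupling system* $(S,b)$ has one row for each unknown $y_c$:
$$(Sy-b)_c=0\quad(c\notin W),\qquad \min\{y_c,\,(Sy-b)_c\}=0\quad(c\in W). \tag{3}$$
We call it *admissible* if $S$ is symmetric positive definite and $S_{cc'}=0$ whenever the sites of $c$ and $c'$ are more than two edges apart. In that case (3) is the optimality condition for minimizing $\frac12y^\top Sy-b^\top y$ over $y_W\ge0$, so it has a unique solution $y^\star$. We use two such systems.

*The reduced system.* Let $C_i$ be the Jacobian in $x_i$ of the local constraints of subproblem $i$ that lie in $E$. Let $M=[M_1\cdots M_N]$ collect the remaining rows of $A$. Thus local constraints in $W$ are handled together with the coupling constraints. Suppose that the matrices
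$$K_i=\begin{bmatrix}Q_i&C_i^\top\\ C_i&0\end{bmatrix}$$
are invertible. Let $G_i$ be the upper left block of $K_i^{-1}$, and let $\xi_i^0$ be the primal part of $K_i^{-1}(h_i^x,h^\lambda_{C_i})$. The unknown $y$ is the part of $\eta$ belonging to $M$, and
$$S=\sum_iM_iG_iM_i^\top,\qquad b=M\xi^0-h^\lambda_M. \tag{4}$$

*The primal-dual system.* The unknown is $y=(\xi,\eta)$. Let $K=\left[\begin{smallmatrix}Q&A^\top\\A&0\end{smallmatrix}\right]$ and $h=(h^x,h^\lambda)$. Let $D$ be the diagonal matrix with $0$ at the indices in $W$ and $1$ elsewhere. For $\tau>0$, put
$$S=\tau KDK-K,\qquad b=\tau KDh-h. \tag{5}$$

### C. Conditions for Validity

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) Suppose that each $Q_i$ is positive definite on $\ker C_i$. Then all $K_i$ are invertible, system (4) is admissible, and $\xi_i=\xi_i^0-G_iM_i^\top y^\star$.*

*(b) With no condition on the subproblems, choose $L,\sigma,\gamma>0$ such that $\|Q\|,\|A\|\le L$, $AA^\top\succeq\sigma^2I$, and $v^\top Qv\ge\gamma\|v\|^2$ on $\ker A_E$. If*
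$$\tau\ge\max\left\{\frac5\gamma,\ \frac{2L^2/\gamma+L+\gamma/2}{\sigma^2}\right\},$$
*then system (5) is admissible and its solution is the solution $(\xi,\eta)$ of (2). Its condition number is bounded in terms of $L,\sigma,\gamma,\tau$ alone.*

See Appendix A for the proof. Theorem 1 of [1] corresponds to part (a) with $W=\emptyset$. Part (b) includes nondegenerate linear programs. It also includes the problem $\min\frac12(x_1-\theta)^2$ subject to $x_1=x_2$, which [1] gives as a case its framework cannot handle.

## III. Distributed Differentiation in Graph-Structured Problems

### A. Distributed Solution of the Coupling System

Fix an admissible system. For a subproblem $k$, an unknown lies in *layer* $j$ if its site is at distance $2j$ or $2j+1$ from $k$ in $\mathcal G_b$. By admissibility, $S$ is block tridiagonal with respect to these layers. Let $\mathcal V_k^\omega$ be the union of layers $0,\dots,\omega$. Let $\partial_k$ be layer $\omega+1$, and put $m_k=|\partial_k|$. Subproblems with $\mathcal V_k^0=\emptyset$ play no role and are omitted from all maxima.

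One iteration has two steps.

1. Subproblem $k$ computes the vector $w^k$ that equals $y^{(t)}$ outside $\mathcal V_k^\omega$ and satisfies the rows of (3) in $\mathcal V_k^\omega$.
2. Each unknown is averaged over the subproblems that hold it:
$$y_c^{(t+1)}=\operatorname{mean}\{w_c^k:\ c\in\mathcal V_k^0\}. \tag{6}$$

Step 1 has a unique solution because principal submatrices of $S$ are positive definite. It is a linear solve if $W=\emptyset$, and a quadratic program with sign constraints otherwise.

Under the hypotheses of [1], iteration (6) applied to (4) is the iteration of [1]. Indeed, the row of a slack coupling constraint in [1] forces the corresponding unknown to be zero. Once these unknowns are deleted, the other rows are those of (4), with each inequality row multiplied by its positive multiplier. Row scaling does not affect a local solve. The two iterations therefore agree as soon as the slack entries vanish, which happens after at most one step.

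### B. Theoretical Guarantees

The convergence result rests on the following inequality, proved in Appendix B.

**Lemma 1.** *Let $S$ be symmetric, positive definite and block tridiagonal, with blocks indexed by $0,\dots,n$, where $n\ge1$. Let its condition number be at most $\kappa$. If $u_j^\top(Su)_j\le0$ for all $j<n$, then*
$$\|u_0\|\le\beta_{n-1}(\kappa)\,\|u_n\|.$$

The hypothesis is only an inequality, which lets us treat complementarity rows without tracking active sets.

**Theorem 2 (Convergence rate).** *Consider an admissible system, in particular either system of Theorem 1, and any $\omega\ge0$. Let $\kappa_k$ be the condition number of the principal submatrix of $S$ on $\mathcal V_k^{\omega+1}$. Every local solve satisfies*
$$\|(w^k-y^\star)_{\mathcal V_k^0}\|\le\beta_\omega(\kappa_k)\,\|(y^{(t)}-y^\star)_{\partial_k}\|. \tag{7}$$
*Consequently, from any starting point,*
$$\|y^{(t)}-y^\star\|_\infty\le\alpha^t\,\|y^{(0)}-y^\star\|_\infty,$$
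*where*
$$\alpha=\max_k\ \sqrt{m_k}\;\frac{\kappa_k-1}{2\sqrt{\kappa_k}}\left(\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1}\right)^{\omega}. \tag{8}$$

See Appendix C for the proof. Each $\kappa_k$ is at most the condition number of $S$.

For large $\kappa$, the exponential factor in (1) falls by a factor $e$ when $\omega$ grows by about $B_k\kappa^2$. The corresponding increment is about $\kappa/2$ in [9] and about $\sqrt\kappa/2$ in (8). The row scaling by multipliers and slacks, which can make (1) arbitrarily large, does not appear in (8).

*Remark (Weak boundary coupling).* The bound (1) benefits from a small $R_k$, and so does our argument. Let $a_k$ and $\kappa_k'$ be the smallest eigenvalue and the condition number of $S$ on $\mathcal V_k^\omega$. Put $R_k=\sum_{c\in\mathcal V_k^\omega,\,c'\in\partial_k}|S_{cc'}|$ and $\beta_{-1}=1$. Appendix C shows that the $k$th term in (8) may be replaced by its minimum with
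$$\frac{R_k}{a_k}\,\beta_{\omega-1}(\kappa_k'). \tag{9}$$
For equality coupling, the matrix of [1] is $S$ itself, and (9) never exceeds the $k$th term of (1).

## IV. Sharpness of the Rate

All examples in this section have the objective $\frac12\|x\|^2$ and affine constraints. They satisfy every hypothesis of [1], and we use their reduced systems.

### A. Optimality Among Local Rules

A *local rule* for subproblem $k$ is any function that estimates $y^\star$ on $\mathcal V_k^0$ from the whole matrix $S$, the whole current iterate $y$, and the entries of $b$ in $\mathcal V_k^\omega$. Step 1 is such a rule.

**Theorem 3.** *Let $\kappa>1$, and let $\omega\ge0$ and $m,N_0\ge1$ be integers. There is a problem whose coupling system has condition number $\kappa$, $\max_km_k=m$ and $\alpha=\sqrt m\,\beta_\omega(\kappa)$, with the following properties.*

*(a) For some $y^{(0)}\ne y^\star$,*
$$\|y^{(1)}-y^\star\|_\infty=\frac{N_0}{N_0+1}\,\alpha\,\|y^{(0)}-y^\star\|_\infty .$$

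*(b) There is a subproblem at which every local rule has error at least $\min\{\alpha,1\}\,\|y-y^\star\|_\infty$, for some direction $\dot\theta$ and some $y\neq y^\star$.*

See Appendix E for the proof. Letting $N_0\to\infty$ in (a) shows that no smaller function of $(m,\kappa,\omega)$ can replace $\alpha$ in Theorem 2. By (b), the minimax error ratio of local rules is exactly $\min\{\alpha,1\}$. Step 1 attains it when $\alpha\le1$, and keeping the current value attains it otherwise.

### B. Long-Run Behavior and the Overlap Threshold

A bound that is exact for one step could still overestimate the long-run rate by a wide margin. The next result excludes this.

**Theorem 4.** *Let $\kappa>1$, let $p\ge4$ be a power of $4$, and let $r\ge1$ and $\omega\ge2r$ be integers. There is a problem with the following properties.*

- *Each coupling constraint involves at most two subproblems, and each subproblem is involved in at most $4p$ constraints.*
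- *The coupling system has $2p^r(\omega+2)$ unknowns, condition number $\kappa$, and $\alpha\ge p^{r/2}\beta_\omega(\kappa)$.*
- *For some $y^{(0)}\ne y^\star$ and all $t\ge0$,*
$$\|y^{(t)}-y^\star\|_\infty\ge(\alpha/10)^t\,\|y^{(0)}-y^\star\|_\infty .$$

See Appendix F for the proof. For example, take $\kappa=400$, $p=4$ and $r=\lfloor\omega/2\rfloor$. Then $\alpha/10\ge0.9\cdot1.6^{\,r}>1$. So for every $\omega\ge2$ the scheme diverges on some problem with condition number $400$ and maximum degree $16$.

**Corollary 1 (Overlap threshold).** *Let $\omega^\star(\kappa,\Lambda)$ be the least nonnegative integer such that, for every $\omega\ge\omega^\star$, iteration (6) converges to $y^\star$ from every starting point on every admissible system with at most $\Lambda$ unknowns and condition number at most $\kappa$. For fixed $\kappa>1$ and $\Lambda\to\infty$,*
$$\omega^\star(\kappa,\Lambda)=(1+o(1))\,\frac{\ln\Lambda}{2\ln(1/q)}.$$
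*The same holds if the degree of $\mathcal G_b$ is bounded by a suitable constant depending only on $\kappa$.*

See Appendix G for the proof. For large $\kappa$ the threshold is about $\frac14\sqrt\kappa\,\ln\Lambda$.

## V. Application to Dynamic Problems

Suppose that the subproblems are time steps and that each coupling constraint involves exactly two consecutive steps, as storage constraints do. Suppose also that Theorem 1(a) applies, that no local constraint lies in $W$, and that the reduced system has condition number $\kappa$.

Each unknown is then averaged over two subproblems and belongs to at most two of the sets $\partial_k$. Convexity of the square and (7) give
$$\|y^{(t+1)}-y^\star\|^2\le\frac12\sum_k\|(w^k-y^\star)_{\mathcal V_k^0}\|^2\le\beta_\omega(\kappa)^2\,\|y^{(t)}-y^\star\|^2 .$$

Marginal emissions are estimated in [1] with a single iteration. Under the conditions above, one iteration started from zero recovers the multiplier derivatives with relative Euclidean error at most $\beta_\omega(\kappa)$. The time horizon and the number of storage devices enter only through $\kappa$.

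## VI. Conclusion

Decentralized implicit differentiation requires only independent binding constraints and the global strong second order condition. The worst-case contraction factor of its overlapping iteration is exactly (8), and the overlap needed on general networks is logarithmic in the number of unknowns.

Two questions remain. The worst-case long-run rate is located only between $\alpha/10$ and $\alpha$. Also, our optimality statements are in terms of the condition number of the coupling system. We have not optimized the conditioning of (5), and choosing its parameter $\tau$ requires bounds on global regularity constants.

## Appendix

### A. Proof of Theorem 1

(a) By Assumption 2, $C_i$ has full row rank. Let the columns of $Z_i$ be a basis of $\ker C_i$. Since $Z_i^\top Q_iZ_i\succ0$, the matrix $K_i$ is invertible and
$$G_i=Z_i(Z_i^\top Q_iZ_i)^{-1}Z_i^\top\succeq0,$$
with $G_i=0$ if the kernel is trivial. The first line of (2) and the rows belonging to the $C_i$ give $\xi_i=\xi_i^0-G_iM_i^\top y$. Hence $h^\lambda_M-M\xi=Sy-b$, and the remaining rows of (2) are exactly (3).

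Suppose $y^\top Sy=0$. Then $Z_i^\top M_i^\top y=0$ for all $i$, so $M_i^\top y=C_i^\top\mu_i$ for some vectors $\mu_i$. This is a linear relation among the rows of $A$, so $y=0$. Thus $S\succ0$. Finally, the nonzero rows of $M_i$ have sites within distance one of $i$, which gives the required sparsity.

(b) Nonzero entries of $K$ join sites at distance at most one, so $S$ has the required sparsity. It is also symmetric.

For an arbitrary $y=(v,\mu)$, put $\rho=Qv+A^\top\mu$. Then $y^\top Ky=2\rho^\top v-v^\top Qv$, and
$$y^\top Sy=v^\top Qv-2\rho^\top v+\tau\|\rho\|^2+\tau\|A_Ev\|^2.$$
Split $v=v_0+v_1$ with $v_0\in\ker A_E$ and $v_1\perp\ker A_E$. We have $\|A_Ev\|\ge\sigma\|v_1\|$ and
$$\begin{aligned}v^\top Qv&\ge\gamma\|v_0\|^2-2L\|v_0\|\|v_1\|-L\|v_1\|^2\\&\ge\frac\gamma2\|v\|^2-\Big(\frac{2L^2}\gamma+L+\frac\gamma2\Big)\|v_1\|^2 .\end{aligned}$$
Using $2\rho^\top v\le\frac\gamma4\|v\|^2+\frac4\gamma\|\rho\|^2$ and the choice of $\tau$, we get
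$$y^\top Sy\ge\frac\gamma4\|v\|^2+\frac1\gamma\|\rho\|^2 .$$
Since $\sigma\|\mu\|\le\|\rho\|+L\|v\|$, the smallest eigenvalue of $S$ has a positive lower bound depending only on $L,\sigma,\gamma$. Also $\|S\|\le2L+4\tau L^2$.

Now let $y=(\xi,\eta)$ solve (2). Then $D(Ky-h)=0$, so $Sy-b=h-Ky$, and (2) shows that $y$ satisfies (3). By uniqueness, $y=y^\star$. ∎

### B. Proof of Lemma 1

We may assume $\kappa>1$, since the case $\kappa=1$ follows by taking a limit. Scale $S$ so that its smallest eigenvalue is $\chi-1$. Its largest eigenvalue is then at most $\chi+1$, so $S=\chi I-J$ with $\|J\|\le1$.

Define
$$\pi_0=\chi,\qquad \pi_j=q^{j-1}\quad(1\le j\le n),\qquad\pi_{n+1}=0.$$
For $0\le j\le n$, let $P_j$ be whichever of $\pi_j,\pi_{j+1}$ has even index, and let $P_j'$ be the other. Consecutive pairs share the term $\pi_{j+1}$, so $(P_j-P_{j+1})(P_j'-P_{j+1}')=0$. Equivalently,
$$P_jP_{j+1}'+P_{j+1}P_j'=P_jP_j'+P_{j+1}P_{j+1}' .$$

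Put $v_j=P_ju_j$ and $v_j'=P_j'u_j$. Since $S$ is symmetric and block tridiagonal, this identity gives
$$\begin{aligned}
v^\top Sv'&=\sum_{j=0}^nP_jP_j'\,u_j^\top S_{jj}u_j+\sum_{j=0}^{n-1}(P_jP_{j+1}'+P_{j+1}P_j')\,u_j^\top S_{j,j+1}u_{j+1}\\
&=\sum_{j=0}^n\pi_j\pi_{j+1}\,u_j^\top(Su)_j\ \le\ 0 .
\end{aligned}$$
The last step uses the hypothesis for $j<n$ and $\pi_{n+1}=0$ for $j=n$.

It follows that $2\chi\,v^\top v'\le2v^\top Jv'\le\|v\|^2+\|v'\|^2$. In terms of $u$,
$$\sum_{j=0}^n\big(\pi_j^2+\pi_{j+1}^2-2\chi\pi_j\pi_{j+1}\big)\|u_j\|^2\ge0 .$$
The coefficient is $1-\chi^2$ for $j=0$ and $q^{2n-2}$ for $j=n$. For $0<j<n$ it is $q^{2j-2}(1+q^2-2\chi q)=0$. Therefore $(\chi^2-1)\|u_0\|^2\le q^{2n-2}\|u_n\|^2$. ∎

### C. Proof of Theorem 2 and of Bound (9)

Fix $k$, and put $u=w^k-y^\star$, $z=Sw^k-b$ and $z^\star=Sy^\star-b$. Let $c\in\mathcal V_k^\omega$. If $c\notin W$, then $(Su)_c=0$. If $c\in W$, complementarity gives
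$$u_c(Su)_c=(w_c^k-y_c^\star)(z_c-z_c^\star)=-w_c^kz_c^\star-y_c^\star z_c\le0 .$$
These rows of $S$ are supported in $\mathcal V_k^{\omega+1}$. Lemma 1, applied to that principal submatrix with $n=\omega+1$, gives (7).

The right side of (7) is at most $\sqrt{m_k}\,\beta_\omega(\kappa_k)\|y^{(t)}-y^\star\|_\infty$. Averaging does not increase the maximum error, so the stated bound follows by induction on $t$.

For (9), write $V=\mathcal V_k^\omega$ and $\zeta=S_{V,\partial_k}u_{\partial_k}$. The vector $\zeta$ is supported in layer $\omega$, and $\|\zeta\|\le R_k\|y^{(t)}-y^\star\|_\infty$. Summing $u_c(Su)_c\le0$ over $V$ gives $a_k\|u_V\|^2\le\|u_V\|\|\zeta\|$, so $\|u_V\|\le\|\zeta\|/a_k$. This proves (9) for $\omega=0$. For $\omega\ge1$, combine it with Lemma 1 for $S_{VV}$ and $n=\omega$. ∎

### D. An Extremal Matrix

**Lemma 2.** *For $\kappa>1$ and $n\ge1$ there is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,n$, with positive entries $J_{j,j+1}$ and extreme eigenvalues $\pm1$, that has the following property. If $T=\chi I-J$ and $(Tu)_j=0$ for all $j<n$, then $u_0=\beta_{n-1}(\kappa)u_n$.*

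In particular, $T$ has condition number $\kappa$.

*Proof.* For $n=1$, take $J_{00}=-J_{11}=1/\chi$ and $J_{01}=\sqrt{1-\chi^{-2}}$. The eigenvalues are $\pm1$, and the first row gives $u_0=u_1/\sqrt{\chi^2-1}$.

For $n\ge2$, put $s=\sqrt{(1-q^2)/2}$. Take $J_{01}=J_{n-1,n}=s$, and take all other $J_{j,j+1}=1/2$. Let the diagonal of $J$ be the vector
$$q\,e_0-\tfrac q2\,e_1+\tfrac q2\,e_{n-1}-q\,e_n .$$
Substitution shows that $J$ fixes the positive vector
$$\Big(\frac{1+q}{2s},\,1,\dots,1,\,\frac{1-q}{2s}\Big).$$
By the Perron–Frobenius theorem applied to $J+I$, the largest eigenvalue of $J$ is $1$. Reversing the order of the coordinates and alternating their signs turns $J$ into $-J$, so the smallest eigenvalue is $-1$.

The equations $(Tu)_j=0$ for $j<n$ determine $u$ up to scale. Using $\chi-q=s^2/q$ and $2\chi=q+q^{-1}$, one checks that they are solved by
$$u_0=1,\qquad u_j=sq^{-j}\quad(0<j<n),\qquad u_n=s^2q^{-n}.$$
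Hence $u_0/u_n=\frac{2q}{1-q^2}\,q^{n-1}=\beta_{n-1}(\kappa)$. ∎

Both constructions below use the problem
$$\min\ \tfrac12\|x\|^2\quad\text{subject to}\quad Ax+\theta=0,\qquad\theta^0=0. \tag{10}$$
Its reduced system has $S=AA^\top$ and $b=\dot\theta$.

### E. Proof of Theorem 3

Let $n=\omega+1$ and take $J,T$ from Lemma 2. Arrange the constraints in groups $0,\dots,n$. Group $0$ is a single constraint $c$, group $n$ has $m$ constraints, and every other group has $m'$ constraints, with $m'$ chosen below. Let the columns of $U$ be the normalized indicator vectors of the groups, and put
$$S=\chi I-UJU^\top .$$
This matrix is block tridiagonal and has condition number $\kappa$.

For small $\varepsilon>0$, take the Cholesky factorization $S-\varepsilon e_ce_c^\top=XX^\top$. The factor $X$ is block lower bidiagonal. In (10), let $A$ consist of $X$ and $N_0$ further columns equal to $\sqrt{\varepsilon/N_0}\,e_c$.

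For $j<n$, block column $j$ of $X$ forms one subproblem, and block column $n$ is added to the last of these. Subproblem $j$ is involved in all constraints of groups $j$ and $j+1$. Its neighborhood therefore contains every unknown, and it returns $y^\star$.

Each further column forms its own subproblem $k$. Its layers are the groups, so $m_k=m$ and $\kappa_k=\kappa$. Hence $\alpha=\sqrt m\,\beta_\omega(\kappa)$.

Let $u$ be as in Lemma 2 with $u_n=\sqrt m$, and put $z=Uu$. Then $z_c=\alpha$, and $z$ equals $1$ on group $n$. Choose $m'$ so large that all other entries of $z$ have modulus at most $1$. The vector $Sz=UTu$ vanishes on $\mathcal V_k^\omega$.

(a) Let $y^{(0)}-y^\star$ be the indicator vector of group $n$. Each of the $N_0$ further subproblems has $w^k-y^\star=z$. After averaging, the error is $N_0\alpha/(N_0+1)$ at $c$ and zero elsewhere.

(b) Take $y=0$ and $\dot\theta=\pm Sz$, so that $y^\star=\pm z$. A local rule at $k$ receives the same input in both cases. In one of them it errs at $c$ by at least $\alpha$. Since $\|y-y^\star\|_\infty=\max\{\alpha,1\}$, the claim follows. ∎

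### F. Proof of Theorem 4

We arrange for the two ends of a chain to influence each other through a Hadamard matrix. We then shape the neighborhoods so that only its positive entries survive. That such a deletion inflates the norm of a Hadamard matrix is a standard example in the theory of Schur multipliers.

Put $n=\omega+1$, $m=p^r$ and $\beta=\beta_\omega(\kappa)$.

*Step 1: A chain that transmits in both directions.* Take $T$ from Lemma 2, and let $T'$ be $T$ with its indices reversed. If $(T'u)_j=0$ for $j<n$, then $u_0=\beta'u_n$ for a constant $\beta'\ge0$. This holds because a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse.

With $\Omega=2^{-1/2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$, define a block tridiagonal matrix $B$ by
$$B_{jl}=\Omega\,\operatorname{diag}(T_{jl},T'_{jl})\,\Omega .$$
Label the two coordinates of each block $+$ and $-$. The matrix $B$ is orthogonally similar to $T\oplus T'$. If $(Bu)_j=0$ for all $j<n$, then
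$$u_0=Fu_n,\qquad(Bu)_n=\Sigma u_n, \tag{11}$$
where $F=\Omega\operatorname{diag}(\beta,\beta')\Omega$ and $\Sigma\succ0$ is a Schur complement. Put $\phi=F_{++}=(\beta+\beta')/2\ge\beta/2$. Exchanging the two ends swaps $\beta$ and $\beta'$, so the analogous relations hold with the same $\phi$.

*Step 2: The coupling matrix.* The matrix $\frac12\mathbf 1\mathbf 1^\top-I_4$ is symmetric and orthogonal, with entries $\pm\frac12$ and row sums $1$. Let $H_p$ be its Kronecker power of size $p$, and put $H=H_p^{\otimes r}$. Index $H$ by words $a\in\{1,\dots,p\}^r$. Its entries are $\pm m^{-1/2}$ and its row sums are $1$. Each row therefore has $(m+\sqrt m)/2$ positive entries, and
$$\sum_{a':\,H_{aa'}>0}H_{aa'}=\frac{\sqrt m+1}2. \tag{12}$$

Let $O_j$ act as $H_p$ on each of the first $\min\{j,r\}$ letter positions and as the identity on the others. Thus $O_0=I$ and $O_n=H$. Define
$$S_{jl}=B_{jl}\otimes O_jO_l^\top\qquad(0\le j,l\le n).$$
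This matrix is orthogonally similar to $B\otimes I_m$, so it has condition number $\kappa$. Its $2m(\omega+2)$ indices are triples $(j,\pm,a)$, and we call $j$ the *height*. The indices $(0,+,a)$ and $(n,+,a)$ are called *roots*.

*Step 3: The subproblems.* For small $\varepsilon>0$, subtract $\varepsilon$ from the diagonal entries $(0,+)$ and $(n,+)$ of $B$. Let $X$ be the block bidiagonal Cholesky factor of the result. In (10), let $A$ consist of the matrix with blocks $X_{jl}\otimes O_jO_l^\top$, together with one column $\sqrt\varepsilon\,e_c$ for each root $c$. Then $AA^\top=S$. Each added column forms a scalar *root subproblem*.

For $0\le j<n$, partition the words into classes of $p$ words that agree outside position $1+(j\bmod r)$. For each class, the columns $(j,\pm,a)$ with $a$ in the class form one *link subproblem*. When $j=n-1$, it also receives the columns $(n,\pm,a)$. The matrix $O_{j+1}O_j^\top$ acts only on position $1+(j\bmod r)$, and $X_{jj}$ and $X_{j+1,j}$ are invertible. This subproblem is therefore involved in exactly the $4p$ constraints of its class at heights $j$ and $j+1$.

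*Step 4: Slack constraints.* Attach to each root a complete $p$-ary tree of depth $r$, and label its leaves by the words. The new vertices are constraints. A vertex of depth $i$ has height $i$ if its root has height $0$, and height $n-i$ otherwise. Each non-leaf vertex and its $p$ children are the constraints of one scalar subproblem. For a root this is its root subproblem, and for the other vertices it is a new subproblem.

Whenever $H_{aa'}<0$, join leaf $a'$ of the tree at $(0,+,a)$ to leaf $a$ of the tree at $(n,+,a')$. Use a path of $n-2r\ge1$ new scalar subproblems, separated by new constraints at consecutive heights.

Every new variable has cost $\frac12x^2$. Every new constraint requires that the variables of its subproblems sum to at most $1$. These constraints are slack at $x^\star=0$, so $S$ is unchanged and $W=\emptyset$. The degree bounds hold by construction.

*Step 5: The neighborhoods.* A *hop* joins two constraints that share a subproblem. It changes the height by at most one. The set $\mathcal V_k^\omega$ consists of the equality constraints within $\omega$ hops of some constraint of $k$.

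Crossing $r$ consecutive links allows any change of sign and word. Hence two equality constraints at heights $j\le l$ are within $\max\{l-j,2r\}$ hops of each other. If $l-j\ge r$, walk straight up. Otherwise choose an interval of heights of length $r$ containing $j$ and $l$, and walk to its bottom, then to its top, and then to height $l$.

Since $2r\le\omega$, the neighborhood of a link subproblem contains every unknown. Such a subproblem returns $y^\star$ and has $m_k=0$.

Now let $k$ be the root subproblem of $(0,+,a)$. Its neighborhood contains all unknowns of height at most $n-1$. A walk of $\omega=n-1$ hops from a constraint of $k$ to height $n$ must start at a child of the root and ascend at every hop. It must therefore follow the tree, a joining path, and the opposite tree. So the unknowns of height $n$ in $\mathcal V_k^\omega$ are exactly
$$\{(n,+,a'):\ H_{aa'}<0\}. \tag{13}$$
The other unknowns of height $n$ form $\partial_k$. The same description holds at the other end. Root subproblems thus have $\kappa_k=\kappa$ and $m_k=(3m+\sqrt m)/2$. All remaining subproblems have $\mathcal V_k^0=\emptyset$. Hence
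$$\sqrt m\,\beta\le\alpha\le\sqrt{3/2}\,(\sqrt m+1)\,\beta. \tag{14}$$

*Step 6: An eigenvector of the iteration.* Suppose that $y^{(t)}-y^\star$ equals $1$ at all roots and $0$ elsewhere. For the root subproblem $k$ of $(0,+,a)$, put $u=w^k-y^\star$. Then $(Su)_j=0$ at all heights $j<n$. Applying (11) to the vectors $(I_2\otimes O_j^\top)u_j$ gives
$$u_0=(F\otimes H)u_n,\qquad(Su)_n=(\Sigma\otimes I_m)u_n .$$

The entries $u_{(n,-,a')}$ are boundary values and equal $0$. If $H_{aa'}>0$, then $u_{(n,+,a')}$ is a boundary value and equals $1$. If $H_{aa'}<0$, then by (13) the local solve enforces row $(n,+,a')$. That row reads $\Sigma_{++}u_{(n,+,a')}=0$, so the entry vanishes. By (12),
$$u_{(0,+,a)}=\phi\,\frac{\sqrt m+1}2 .$$
Since $H$ is symmetric, the same value arises at the roots of height $n$.

Each root is averaged over its root subproblem and one link subproblem. All other unknowns are averaged over link subproblems only. One iteration therefore multiplies the error vector by
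$$\phi\,\frac{\sqrt m+1}4\ \ge\ \beta\,\frac{\sqrt m+1}8\ \ge\ \frac{\alpha}{8\sqrt{3/2}}\ \ge\ \frac\alpha{10},$$
where we used (14). The error recursion is linear, so the claim holds for all $t$. ∎

*Remark.* Divergence does not depend on the new constraints being slack. Replace each by an equality $\delta\sum_ix_i+\sqrt\chi\,x_c'+\theta_c=0$, where $x'_c$ is a new variable of cost $\frac12x_c'^2$ in one of its subproblems. The graph is unchanged, and the coupling matrix tends to $S\oplus\chi I$ as $\delta\to0$. By continuity, a spectral radius above $1$ persists for small $\delta\ne0$.

### G. Proof of Corollary 1

By Theorem 2, the iteration converges whenever $\sqrt\Lambda\,\beta_\omega(\kappa)<1$. Hence $\omega^\star\le\ln\Lambda/(2\ln(1/q))+O_\kappa(1)$.

For the lower bound, fix a power $p\ge\max\{4,q^{-8}\}$ of $4$ and a number $\epsilon\in(0,\frac12)$. Put
$$\omega=\left\lceil(1-\epsilon)\frac{\ln\Lambda}{2\ln(1/q)}\right\rceil,$$
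and let $r$ be the largest integer with $2p^r(\omega+2)\le\Lambda$. For large $\Lambda$ we have $r\ge1$, and
$$2r\le\frac{2\ln\Lambda}{\ln p}\le\frac{\ln\Lambda}{4\ln(1/q)}\le\omega .$$
Theorem 4 then gives a problem of degree at most $4p$, with at most $\Lambda$ unknowns, for which
$$\alpha\ge\sqrt{\frac{\Lambda}{2p(\omega+2)}}\;\beta_0(\kappa)\,q\,\Lambda^{-(1-\epsilon)/2}.$$
The right side tends to infinity with $\Lambda$. For large $\Lambda$ the iteration therefore diverges at this overlap, so $\omega^\star>\omega$. Letting $\epsilon\to0$ completes the proof. ∎
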